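\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\begin{document}

\title{Tight memory bounds for the mirror game\\ with an auxiliary random matching}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In the mirror game, Alice and Bob alternately name elements of $\{1,\ldots,2N\}$, and whoever names an element that has already appeared loses. Alice starts. Feige showed that $O((\log N)^3)$ bits of memory let her lose with probability at most $\frac1N$, if she has free access to a secret random matching that is presented as a randomly ordered list of pairs.

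We prove that this bound is optimal. More generally, for every $\delta$ between $2^{-N^c}$ and $\frac12$, where $c>0$ is a small absolute constant, the memory that Alice needs in order to lose with probability at most $\delta$ is
$\Theta\big((\log N)^2\log\frac{\log N}{\delta}\big)$.
The upper bound uses private coins and partner queries to the matching, as in the original model of Garg and Schneider. The lower bound holds for every kind of auxiliary random input, even against a Bob who plays uniformly at random. This answers the question of Garg and Schneider on the space complexity of the game with an auxiliary matching.
\end{abstract}

\section{Introduction}

The {\em mirror game} of Garg and Schneider~\cite{GS} is played on the set $[2N]=\{1,\ldots,2N\}$. Alice and Bob declare numbers alternately, and Alice starts. The first player to repeat a number loses, and the game is tied if the set runs out before this happens. Bob needs almost no memory in order to be safe: he splits $[2N]$ into pairs and answers each number with its {\em partner}. For Alice there is no such strategy. A deterministic Alice who never loses needs $\Omega(N)$ bits~\cite{GS}. Magen and Naor~\cite{MaN} extended this lower bound to a randomized Alice whose memory and past coin tosses are visible to Bob.

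Secret randomness that is stored for free changes the picture. In the {\em auxiliary random matching} model of~\cite{GS}, Alice may ask an oracle for the partner of any number under a random perfect matching that is hidden from Bob. Garg and Schneider gave a strategy in this model with memory $O(\sqrt N(\log N)^2)$ and losing probability $O(\frac1N)$. Feige~\cite{F} reduced the memory to $O((\log N)^3)$, with losing probability at most $\frac1N$. His proof uses a stronger oracle, which also supplies a secret random order of the pairs, and he suggested that partner queries ought to suffice. Menuhin and Naor~\cite[Section~6.1]{MeN} described a simplified version with the same memory bound. There the matching is built from $O(N\log N)$ secret read-only bits, or from a pseudorandom function if Bob is computationally bounded.

Open problem~3 of~\cite{GS} asks for lower bounds on strategies that have a random matching or repeated access to a random tape. The linear lower bounds above do not apply to such strategies. To our knowledge no superlogarithmic lower bound was known for them, and $O((\log N)^3)$ was the best upper bound for losing probability $\frac1N$. We determine the answer up to a constant factor.

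\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $N$ and all $\delta$ with $2^{-N^c}\le\delta\le\frac12$. Let
$$s(N,\delta)=(\log N)^2\,\log\frac{\log N}{\delta}.$$
\begin{enumerate}
\item With private coins and partner queries to a secret random matching, Alice has a strategy that uses $O(s(N,\delta))$ bits of memory and loses with probability at most $\delta$ against every Bob.
\item Whatever auxiliary random input Alice has, every strategy that loses with probability at most $\delta$ against the Bob who declares uniformly random undeclared numbers uses $\Omega(s(N,\delta))$ bits of memory.
\end{enumerate}
\end{theorem}

Thus the memory needed is $\Theta((\log N)^3)$ for losing probability $\frac1N$, and it is $\Theta((\log N)^2\log\log N)$ for losing probability $\frac13$.

Part~1 confirms Feige's suggestion. For his stronger oracle, the dependence on $\delta$ can already be read from his proof. Our strategy is close in spirit to those of~\cite{GS,F,MeN} and is assembled from known tools.

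Part~2 is the main contribution. The expression $s(N,\delta)$ resembles the one-way communication complexity of the {\em universal relation}, which was determined by Kapralov, Nelson, Pachocki, Wang, Woodruff and Yahyazadeh~\cite{K}. In that problem one must find an element of $S\setminus T$, given $T\subsetneq S$ and a short message about $S$. The last step of our proof adapts their encoding argument. Their theorem cannot be applied directly, because a player in the mirror game helps to choose the set in which she must find an element. Indeed, Bob finds an undeclared number in every round with hardly any memory. Most of our work goes into showing that an arbitrary successful strategy with small memory leads to many positions that consist of pairs from one fixed matching and a single extra number. In such positions, parity forces Alice to find a pair that nobody has touched.

\section{Proof of the main theorem}

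Write $n=2N$. We assume throughout that $n$ is sufficiently large. All implied constants are absolute, and in particular they do not depend on $\delta$. The two parts of the theorem refer to the following two models.

\begin{description}
\item[Partner queries (part 1).] An oracle holds a uniformly random perfect matching on $[n]$, and on query $x$ it returns the partner of $x$. Alice can also toss private coins. She is charged for all her work space, including any coin tosses that she stores. Bob sees only the declared numbers.

\item[Arbitrary auxiliary input (part 2).] Alice has a read-only random input of any length and distribution, independent of Bob's coins. It includes all her own coin tosses. Her move and her next memory state are arbitrary functions of this input, the round number, her current memory state and Bob's last move. She uses $s$ bits if she has at most $2^s$ memory states between rounds.
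\end{description}

\subsection{The upper bound}

We need two standard facts. The first is the solution of the missing numbers problem by power sums. See the proofs of Lemma~17 in~\cite{GS} and of Lemma~3 in~\cite{F}.

\begin{lemma}
\label{lem:sums}
Let $q$ be a prime with $n<q<2n$, and let $K<n$. A set $T\subseteq[n]$ with $|T|\le K$ can be recovered in space $O(K\log n)$ from $|T|$ and the sums $\sum_{x\in T}x^j \bmod q$, for $1\le j\le K$.
\end{lemma}

The second says that a small sample drawn with limited independence is almost a truly random sample.

\begin{lemma}
\label{lem:sample}
Let $T$ and $T^*$ be random subsets of an $r$-element set that contain each element with probability $p$. Suppose that the choices are $K$-wise independent for $T$ and fully independent for $T^*$. Then there is a coupling in which $T=T^*$ and $|T|<K$, except with probability at most $(2erp/K)^K$.
\end{lemma}

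\begin{proof}
We may assume that $r\ge K$. Fix a set $A$ of size $a<K$. By the Bonferroni inequalities, both $\Pr[T=A]$ and $\Pr[T^*=A]$ lie between the partial sums of $\sum_i(-1)^i\binom{r-a}{i}p^{a+i}$ that end at $i=K-a-1$ and at $i=K-a$. So they differ by at most $\binom{r-a}{K-a}p^K$. These differences sum to at most $(2^K-1)\binom rKp^K$. Moreover, $\Pr[|T|\ge K]\le\binom rKp^K$. Hence a maximal coupling fails with probability at most $2^K\binom rKp^K\le(2erp/K)^K$.
\end{proof}

As in~\cite{GS,F}, Alice will mirror Bob and keep a reserve for the rounds in which she cannot. As in~\cite{F}, she keeps one collection of power sums for each scale. We select the pairs that enter these sums by hashing, as is usual in streaming samplers (see~\cite{JST}). Each collection is decoded only once, an idea known as sketch switching~\cite{BJWY}. We now prove part~1 of Theorem~\ref{thm:main}.

\medskip

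\begin{proof}
Call a pair of the matching {\em untouched} if neither of its numbers has been declared. Alice starts by declaring the number~1. At each of Bob's turns, the undeclared numbers will consist of some number $r$ of untouched pairs and one further number $z$, which Alice remembers. Each round lowers $r$ by one, and at $r=0$ Alice has no more moves to make. Let $r_0=N-1$ and $r_{i+1}=\lfloor r_i/2\rfloor$. {\em Phase} $i$ consists of the rounds that start with $r_{i+1}<r\le r_i$. There are at most $2\log_2N$ phases.

Let $\mu=\lceil2\ln(4\log_2N/\delta)\rceil$ and $K=22\mu$, and fix $q$ as in Lemma~\ref{lem:sums}. The {\em name} of a pair is its smaller number. For each phase $i$, Alice stores an independent random polynomial of degree less than $K$ modulo $q$. A pair is {\em $i$-marked} if the value of this polynomial at its name, taken in $\{0,\ldots,q-1\}$, is less than $\lceil q\mu/r_i\rceil$. The $i$-marks are $K$-wise independent. Their probability $p_i$ satisfies $r_ip_i\le2\mu$, and either $p_i=1$ or $r_ip_i\ge\mu$.

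For each $i$, Alice maintains the number of untouched $i$-marked pairs and the first $K$ power sums of their names. She initializes these by querying all numbers, and updates them whenever a pair is touched. At the start of phase $i$ she gives up if there are $K$ or more such pairs. Otherwise she recovers them by Lemma~\ref{lem:sums}, and they form her {\em reserve} for the phase. A pair leaves the reserve when it is touched.

If Bob declares a number other than $z$, Alice declares its partner. If he declares $z$, she declares a uniformly random number from the pairs in the reserve, and its partner becomes the new $z$. If the reserve is empty at that moment, she gives up. The memory used is $O(K\log N)$ for each phase, and $O(s(N,\delta))$ in total.

Consider the {\em ideal} strategy, in which the reserve for phase $i$ includes each untouched pair independently with probability $p_i$, with no limit on its size. The $i$th polynomial has no influence on the play before phase $i$, and afterwards it has influence only through the reserve. So by Lemma~\ref{lem:sample} we can couple the two strategies phase by phase, with failure probability at most $(4e/22)^K\le2^{-K}$ in each phase.

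To analyze the ideal strategy, we may assume that Bob is deterministic and never repeats a number. Condition on the declarations so far and on all sizes of the reserve so far. Let $y$ be its current size. The ideal strategy is invariant under permutations of $[n]$ that fix the declared numbers. Hence the probability that Bob's next number is $z$ or lies in the reserve is
$$\frac{2y+1}{2r+1}\le\frac{y+1}{r+1}.$$
If the reserve starts the phase with $y_0$ pairs, Alice gives up only if this event occurs $y_0+1$ times in the phase. Compare this with drawing, without replacement, from $r_i+1$ balls of which $y_0+1$ are red. By the displayed inequality, her probability of giving up is at most the probability that all red balls appear in the first $\lceil r_i/2\rceil\le(r_i+1)/2$ draws. This is at most $2^{-y_0}$.

If $p_i<1$, then $\E\,2^{-y_0}=(1-p_i/2)^{r_i}\le e^{-\mu/2}$. If $p_i=1$, then $y=r\ge1$ throughout the phase and Alice does not give up. Altogether she loses with probability at most $2\log_2N\cdot(2^{-K}+e^{-\mu/2})\le\delta$.
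\end{proof}

\subsection{From small memory to a large family of positions}

We turn to part~2. We take $c=10^{-5}$ and use the parameters
$$b=\lfloor n^{1/4000}\rfloor,\qquad \ell=b^{12},\qquad L=\ell^2,\qquad m=2b^{100}+1,\qquad \lambda=\ln\frac{\ln n}{\delta}.$$
They satisfy $m^{30}\le n$ and $\ln\ln n\le\lambda\le b^{1/6}$. As usual, $j!!=j(j-2)(j-4)\cdots$.

\begin{definition}
\label{def:responder}
A {\em responder} is a map $\rho$ from finite sequences over $[n]$ to $[n]$. In the {\em game on $R$}, where $R\subseteq[n]$ has odd size, Bob moves first and always declares a uniformly random undeclared number of $R$. After his moves $x_1,\ldots,x_i$ the reply is $\rho(x_1,\ldots,x_i)$, unless $R$ has run out. A reply that is not an undeclared number of $R$ is an {\em error} and ends the game. We write $\varepsilon_\rho(R)$ for the probability of an error.

For odd $j$, the {\em weight} of a family $\F$ of $j$-element subsets of $[n]$ is
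$$w(\F)=\frac{|\F|\cdot j!!}{n^{(j+1)/2}}.$$
\end{definition}

The normalization has the following meaning. In the game on a $j$-element set $R$, exactly $(1-\varepsilon_\rho(R))\,j!!$ sequences of moves of Bob complete the game without an error, and each of them determines $R$. So if $\rho$ never errs on $\F$, then $w(\F)$ is the fraction of all sequences in $[n]^{(j+1)/2}$ that arise from $\F$.

The next lemma rests on the fact that a random Bob makes every individual position unlikely. This is also the starting point of~\cite{MaN}.

\begin{lemma}
\label{lem:family}
Suppose that Alice uses $s$ bits and loses with probability at most $\delta$ against the uniformly random Bob. Then there are a responder $\rho$ and a family $\F$ of $m$-element sets such that $w(\F)\ge2^{-s}/(6n)$ and $\varepsilon_\rho(R)\le3\delta/2$ for all $R\in\F$.
\end{lemma}

\begin{proof}
Fix the auxiliary input so that Alice still loses with probability at most $\delta$. Consider the moment at which $m$ numbers remain. It is Bob's turn. Each memory state $\sigma$ at this moment defines a responder $\rho_\sigma$, extended arbitrarily wherever the strategy is undefined. Let $\F_\sigma$ be the family of $m$-element sets $R$ with $\varepsilon_{\rho_\sigma}(R)\le3\delta/2$. Apply Markov's inequality to the conditional probability of losing, given the play up to this moment. With probability at least $\frac13$, Alice has not yet lost and the remaining set belongs to $\F_\sigma$ for her actual state $\sigma$.

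A given set $R$ remains only if all of Bob's moves so far avoided it. The probability of this is at most
$$\prod_{\substack{m<j<n\\ j\ \mathrm{odd}}}\frac{j-m}{j}=\frac{m!!\,(n-m-1)!!}{(n-1)!!}\le\frac{m!!}{(n-m)^{(m-1)/2}}\le\frac{2n\cdot m!!}{n^{(m+1)/2}}.$$
Hence $2n\sum_\sigma w(\F_\sigma)\ge\frac13$, and some $\sigma$ is as required.
\end{proof}

\subsection{Extracting a matching}

From now on a {\em matching} is any set of disjoint pairs from $[n]$, not necessarily perfect. Let $\delta'=\min\{12\delta,\frac67\}$.

\begin{definition}
A family of $(2b+1)$-element sets is {\em paired} if there are a matching $M$ and a number $z$ not covered by $M$, such that every member of the family is the union of $\{z\}$ and $b$ pairs of $M$.
\end{definition}

\begin{lemma}
\label{lem:structure}
Let $\rho$ be a responder and let $\F$ be a family of $m$-element sets, with $w(\F)\ge e^{-b}$ and $\varepsilon_\rho(R)\le3\delta/2$ for all $R\in\F$. Then there are a responder $\rho'$ and a paired family $\F'$, with $w(\F')\ge(w(\F)/12)^2$ and $\varepsilon_{\rho'}(R')\le\delta'$ for all $R'\in\F'$.
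\end{lemma}

The idea is as follows. Since the weight is large, Bob's moves look like independent uniform elements of $[n]$, and few undeclared numbers can be predicted from them. We arrange possible moves of Bob in a square grid and run the responder on every row and on every column. The rows and the columns must produce nearly the same numbers, or else too many numbers would be predicted. A row and a column share just one move, so a number that both produce is tied to that move. These ties give the matching.

We measure entropy $H$ and Kullback--Leibler divergence with natural logarithms. By Pinsker's inequality, the total variation distance between distributions $P$ and $Q$ is at most $\sqrt{\KL(P\|Q)/2}$. We also use the inequality $\E_P\phi\le\KL(P\|Q)+\ln\E_Qe^\phi$. Taking $\phi$ to be plus or minus the indicator of an event $A$ gives
\begin{equation}
\label{eq:kl}
P(A)\le\KL(P\|Q)+2Q(A),\qquad Q(A)\le2\KL(P\|Q)+2P(A).
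\end{equation}
Finally, for independent uniform signs and reals $a_1,\ldots,a_\ell$, Khintchine's inequality gives
\begin{equation}
\label{eq:khintchine}
\E\Big|\sum_i\pm a_i\Big|\ge\Big(\frac13\sum_ia_i^2\Big)^{1/2}\ge\frac{1}{\sqrt{3\ell}}\sum_i|a_i|.
\end{equation}
We now prove Lemma~\ref{lem:structure}.

\medskip

\begin{proof}
Let $\tau=(m+1)/2$. Let $\mathcal T\subseteq[n]^\tau$ consist of the sequences of moves of Bob that complete the game on some member of $\F$ without an error. Since $3\delta/2\le\frac34$, we have $|\mathcal T|\ge w(\F)n^\tau/4$. Choose $(x_1,\ldots,x_\tau)$ uniformly from $\mathcal T$, and let $R\in\F$ be the set that it determines. Given $R$, this sequence is distributed as Bob's moves in the game on $R$, conditioned on there being no error. The event on which we condition has probability at least $\frac14$.

For $0\le t<\tau$, let $h_t=(x_1,\ldots,x_t)$. Let $R_t$ be the set of numbers of $R$ that are undeclared after these moves and their replies, and let $m_t=|R_t|=m-2t$.

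\step{Step 1: few undeclared numbers can be predicted.}
Put
$$\alpha_t=\ln n-H(x_{t+1}\mid h_t),\qquad\beta_t=\ln m_t-H(x_{t+1}\mid h_t,R),\qquad d_t=\alpha_t+\beta_t.$$
Thus $\alpha_t$ is the expected divergence of $x_{t+1}$, given $h_t$, from the uniform distribution on $[n]$. Likewise $\beta_t$ is its expected divergence, given $(h_t,R)$, from the uniform distribution on $R_t$. By the chain rule, $\sum_t\alpha_t=\ln(n^\tau/|\mathcal T|)\le b+\ln4$ and $\sum_t\beta_t\le\ln4$. So $\sum_td_t\le2b$.

Let $\Lambda\subseteq[n]$ be any set determined by $h_t$. By~(\ref{eq:kl}),
$$\frac{\E|\Lambda\cap R_t|}{m_t}\le2\beta_t+2\Pr[x_{t+1}\in\Lambda],\qquad\Pr[x_{t+1}\in\Lambda]\le\alpha_t+\frac{2\,\E|\Lambda|}{n}.$$
Therefore, for every $t$,
\begin{equation}
\label{eq:list}
\E|\Lambda\cap R_t|\le m_t\left(2d_t+4\,\E|\Lambda|/n\right).
\end{equation}

By averaging, we can now fix $t\le m/4$ such that
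$$d_t+d_{t+\ell}+d_{t+L}+\frac1L\sum_{i=0}^{L-1}d_{t+i}=O(b/m).$$
Write $h=h_t$. For a sequence $u$ over $[n]$, let $D(u)$ be the set of its entries together with the replies that $\rho$ makes to them when $u$ is played after $h$. A sequence of length $j$ is {\em valid} if these entries and replies are $2j$ distinct members of $R_t$.

We compare three sequences of length $L$. The first is the actual continuation $x'=(x_{t+1},\ldots,x_{t+L})$. The second is $X=(X_1,\ldots,X_L)$, whose entries are independent and uniform in $R_t$ given $(h,R)$. The third is $Z=(Z_1,\ldots,Z_L)$, which is uniform in $[n]^L$ and independent of $h$. The divergence of $(h,R,x')$ from $(h,R,X)$ is
$$\sum_{i=0}^{L-1}\big(\beta_{t+i}+\ln(m_t/m_{t+i})\big)=O(L^2/m).$$
The divergence of $(h,x')$ from $(h,Z)$ is $\sum_{i<L}\alpha_{t+i}=O(L^2/m)$. Put $\eta=L/\sqrt m=\Theta(b^{-26})$. We obtain the following facts.

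\begin{enumerate}
\item[(a)] The total variation distance between $(h,R,x')$ and $(h,R,X)$ is $O(\eta)$. So is the distance between any two of $(h,x')$, $(h,X)$ and $(h,Z)$.

\item[(b)] For any fixed tuple of distinct indices, the corresponding entries of $X$ form a valid sequence, except with probability $O(L^2/m)$.

\item[(c)] Let $j\in\{\ell,L\}$, and let $\Lambda$ be a function of $(h,X_1,\ldots,X_j)$ whose values are sets of size at most $n/m$. Then
$$\E\min\big\{2L,\ (|\Lambda\cap R_t|-2j)^+\big\}=O(b).$$
\end{enumerate}

Fact~(a) is Pinsker's inequality. For~(b), note that $x'$ is always valid. By~(\ref{eq:kl}), $X$ is therefore invalid with probability $O(L^2/m)$. Prefixes of valid sequences are valid, and given $(h,R)$ each tuple has the distribution of a prefix. For~(c), first replace $X$ by $x'$. Then $|\Lambda\cap R_t|-2j\le|\Lambda\cap R_{t+j}|$, and~(\ref{eq:list}) at time $t+j$ gives the bound $O(b)$. By~(a), the replacement changes the expectation by $O(L\eta)=O(1)$.

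\step{Step 2: replies are tied to single moves.}
For $x,y\in[n]$ and $j\le\ell$, define
\begin{align*}
p(y)&=\Pr[y\in D(Z_1,\ldots,Z_\ell)\mid h],\\
p_j(x,y)&=\Pr[y\in D(Z_1,\ldots,Z_\ell)\mid h,\ Z_j=x].
\end{align*}
Each of these sums over $y$ to at most $2\ell$. Let
$$P=\{y:p(y)\ge m^3/n\},\qquad A(x)=\{y\notin P:\ p_j(x,y)\ge1/m\text{ for some }j\}.$$
We have $|P|\le n/m$, so~(\ref{eq:list}) gives $\E|P\cap R_t|=O(b)$. Also $|A(x)|\le2\ell^2m$. Since $\sum_xp_j(x,y)=np(y)$, each $y$ belongs to $A(x)$ for at most $\ell m^4$ values of $x$. Let $G$ be the graph on $[n]$ in which distinct $x,y$ are adjacent if $y\in A(x)$ or $x\in A(y)$. It is determined by $h$, and its degrees are at most $m^5$.

Arrange the entries of $X$ in an $\ell\times\ell$ grid $(X_{ij})$, and put
$$\Row_i=D(X_{i1},\ldots,X_{i\ell}),\qquad\Col_j=D(X_{1j},\ldots,X_{\ell j}).$$
Let $\mathcal G$ be the event that the following three conditions hold.
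\begin{enumerate}
\item[(i)] All rows and columns of the grid are valid sequences.
\item[(ii)] The sets $\Row_i\setminus P$ are pairwise disjoint, and so are the sets $\Col_j\setminus P$.
\item[(iii)] $\Row_i\cap\Col_j\subseteq P\cup A(X_{ij})$ for all $i,j$.
\end{enumerate}
By~(b), condition~(i) fails with probability $O(\ell\eta^2)$. The other two conditions depend only on $h$ and the grid, so by~(a) we may estimate them with $Z$ in place of $X$, at a cost of $O(\eta)$. Given $h$, two rows of $Z$ are independent, so they violate~(ii) with probability at most $\sum_{y\notin P}p(y)^2\le2\ell m^3/n$. The same holds for two columns. Given $h$ and $Z_{ij}=x$, row $i$ and column $j$ are independent, so they violate~(iii) with probability at most
$$\sum_{y\notin P\cup A(x)}p_j(x,y)\,p_i(x,y)\le2\ell/m.$$
A union bound gives $\Pr[\mathcal G]=1-O(\eta)$.

Let $\Lambda$ be the union of all the sets $\Row_i$ and $\Col_j$, so that $|\Lambda|\le4L$. On $\mathcal G$ we have $\Lambda\subseteq R_t$, and each of $\bigcup_i\Row_i\setminus P$ and $\bigcup_j\Col_j\setminus P$ has at least $2L-\ell|P\cap R_t|$ elements. Bounding the intersection of these two sets from below and using~(iii), we get on $\mathcal G$ that
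$$\sum_{i,j}|\Row_i\cap A(X_{ij})|\ \ge\ 2L-2\ell\,|P\cap R_t|-(|\Lambda\cap R_t|-2L)^+.$$
By~(c), the last term has expectation $O(b)$. Hence the left side, multiplied by the indicator of $\mathcal G$, has expectation at least $2L-O(b\ell)$. Some cell $(i,j)$ contributes at least $2-O(b/\ell)$ to it.

Fix this index $j$ for the rest of the proof. If $(X_1,\ldots,X_\ell)$ is valid, let $Y$ be the number of elements of $D(X_1,\ldots,X_\ell)$ that are equal or adjacent to $X_j$. Otherwise let $Y=0$. All rows have the same distribution given $(h,R)$, so
\begin{equation}
\label{eq:mean}
\E Y\ge2-O(b/\ell).
\end{equation}

\step{Step 3: almost every move is tied to exactly one other number.}
Let $\Gamma(x)$ be the set of vertices at distance at most 2 from $x$ in $G$, and let
$$g(x)=\min\{2\ell,\ |\Gamma(x)\cap R_t|\},\qquad\xi_i=g(X_i)-2,\qquad\Xi=\xi_1+\cdots+\xi_\ell.$$
Given $(h,R)$, the $\xi_i$ are independent and identically distributed. Since $Y\le g(X_j)$, inequality~(\ref{eq:mean}) gives $\E\,\Xi\ge-O(b)$.

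The sets $\Gamma(Z_1),\ldots,\Gamma(Z_\ell)$ are pairwise disjoint except with probability $O(\ell^2m^{20}/n)$. By~(a), the sets $\Gamma(X_1),\ldots,\Gamma(X_\ell)$ are pairwise disjoint except with probability $O(\eta)$. When they are, their union $\Lambda$ satisfies $\Xi\le|\Lambda\cap R_t|-2\ell$. We always have $\Xi\le2L$ and $|\Lambda|\le n/m$. So~(c) gives $\E\,\Xi^+=O(b)$, and hence $\E|\Xi|=2\,\E\,\Xi^+-\E\,\Xi=O(b)$.

A sum of $\ell$ independent integers can be this small only if most of them vanish. To see this, let $\xi'_1,\ldots,\xi'_\ell$ be an independent copy of $\xi_1,\ldots,\xi_\ell$ given $(h,R)$. The differences $\xi_i-\xi_i'$ are conditionally independent and symmetric. By~(\ref{eq:khintchine}),
$$2\,\E|\Xi|\ge\E\Big|\sum_i(\xi_i-\xi_i')\Big|\ge\sqrt{\ell/3}\ \E|\xi_1-\xi_1'|.$$
By Jensen's inequality,
$$\E|\xi_1|\le\E|\xi_1-\xi_1'|+\E\big|\E[\xi_1\mid h,R]\big|\le\E|\xi_1-\xi_1'|+\frac{\E|\Xi|}{\ell}=O\Big(\frac{b}{\sqrt\ell}\Big)=O(b^{-5}).$$
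Together with~(\ref{eq:mean}), this shows that the nonnegative integer $g(X_j)-Y$ also has expectation $O(b^{-5})$. We conclude that
\begin{equation}
\label{eq:two}
\Pr[\,Y=g(X_j)=2\,]=1-O(b^{-5}).
\end{equation}

\step{Step 4: the matching.}
A {\em context} is a sequence $C\in[n]^{\ell-1}$. Let $C[x]$ be the sequence obtained by inserting $x$ into $C$ at position $j$. If $D(C[x])$ contains exactly one neighbor of $x$ in $G$, call this neighbor $f(x)$. Otherwise $f(x)$ is undefined. Let $M$ be the matching that consists of the pairs $\{x,f(x)\}$ with $f(f(x))=x$. Define
$$B=\{x\in[n]:x\text{ is not covered by }M\},\qquad B'=\{x\in R_t\setminus B:f(x)\notin R_t\}.$$
Here $M$ and $B$ are determined by $(h,C)$, and $B'$ is determined by $(h,R,C)$.

First let $C$ be $(X_1,\ldots,X_\ell)$ with $X_j$ deleted. Then $X_j$ is uniform in $R_t$ given $(h,R,C)$. Call $x\in R_t$ {\em regular} if $f(x)$ is defined and $\Gamma(x)\cap R_t=\{x,f(x)\}$. By~(\ref{eq:two}), the expected fraction of $R_t$ that is not regular is $O(b^{-5})$.

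The map $f$ sends the regular numbers injectively into $R_t$. Indeed, if $x\ne y$ are regular and $f(x)=f(y)$, then $y\in\Gamma(x)\cap R_t$. This gives $y=f(x)=f(y)$, which is impossible. It follows that $X_j$ and $f(X_j)$ are both regular with probability $1-O(b^{-5})$. If $x$ and $f(x)$ are both regular, then $x\in\Gamma(f(x))\cap R_t$ forces $f(f(x))=x$. Thus $\Pr[X_j\in B]=O(b^{-5})$.

The event $X_j\in B$ depends only on $(h,X)$, so by~(a) the same bound holds with $Z$ in place of $X$. Since $Z_j$ is uniform in $[n]$ and independent of $h$ and the other entries, this says that $\E|B|/n=O(b^{-5})$ for a uniformly random context.

Next, with the context again taken from $X$, the event $X_j\in B'$ implies that $(X_1,\ldots,X_\ell)$ is invalid. By~(b), $\E|B'|=O(L^2)=O(b^{48})$. Hence $\Pr[|B'|>b^{49}]=o(1)$.

From now on we use the actual moves $C=(x_{t+1},\ldots,x_{t+\ell-1})$ as the context. Then $M$ and $B$ are determined by $h_{t+\ell}$, and $B'$ is determined by $(h_{t+\ell},R)$. By~(a), both estimates carry over:
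\begin{equation}
\label{eq:exceptions}
\E|B|/n=O(b^{-5}),\qquad\Pr[|B'|>b^{49}]=o(1).
\end{equation}

\step{Step 5: the exceptional numbers disappear.}
By averaging, choose $t_1$ with $b^6\le m_{t_1}\le2b^6$ and $d_{t_1}=O(b^{-5})$. Let $t_2$ be the time with $m_{t_2}=2b+1$, so that $t+\ell<t_1<t_2$. By~(\ref{eq:list}) and~(\ref{eq:exceptions}), $\E|B\cap R_{t_1}|=O(b)$. Hence $|B\cap R_{t_1}|\le b^2$ with probability $1-o(1)$.

Consider the unconditioned game on a fixed $R$, and any number that is undeclared after round $v<t_2$. Given the first $v$ rounds, the probability that the game reaches the end of round $t_2$ with this number still undeclared is at most
$$\prod_{i=v}^{t_2-1}\Big(1-\frac1{m_i}\Big)\le\prod_{i=v}^{t_2-1}\sqrt{\frac{m_i-1}{m_i+1}}=\sqrt{\frac{2b+2}{m_v+1}}.$$
Conditioning on the absence of errors multiplies the probability of any event by at most 4. Apply this with $v=t+\ell$ to $B'$ when $|B'|\le b^{49}$, and with $v=t_1$ to $B\cap R_{t_1}$ when $|B\cap R_{t_1}|\le b^2$. The probability that $R_{t_2}$ meets $B\cup B'$ is then at most
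$$o(1)+O\big(b^{49}\sqrt{b/b^{100}}\big)+O\big(b^2\sqrt{b/b^6}\big)=o(1).$$

Let $\Lambda^*$ be the set of partners under $M$ of the numbers declared in the first $t_2$ rounds. It is determined by $h_{t_2}$ and has at most $m$ elements. If $R_{t_2}$ avoids $B\cup B'$, each of its numbers has a partner in $R$, and this partner is either declared or in $R_{t_2}$. So with probability $1-o(1)$,
\begin{equation}
\label{eq:pairs}
R_{t_2}\setminus\Lambda^*\ \text{ is a union of pairs of }M.
\end{equation}

\step{Step 6: fixing the history.}
Let $\rho'$ be the responder that continues $\rho$ after $h_{t_2}$, and let $\varepsilon'=\varepsilon_{\rho'}(R_{t_2})$. Given $R$, conditioning on the absence of errors multiplies the probability of an error-free history $h_{t_2}$ by $(1-\varepsilon')/(1-\varepsilon_\rho(R))$. Hence $\E[1/(1-\varepsilon')\mid R]\le1/(1-\varepsilon_\rho(R))$, which gives $\E[\varepsilon'/(1-\varepsilon')]\le6\delta$. With probability at least $\frac12$ we therefore have $\varepsilon'/(1-\varepsilon')\le12\delta\le6$, and so $\varepsilon'\le\delta'$.

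It follows that at least $|\mathcal T|/3\ge w(\F)n^\tau/12$ sequences of $\mathcal T$ satisfy both~(\ref{eq:pairs}) and $\varepsilon'\le\delta'$. Since $\tau-t_2=b+1$, at least $w(\F)n^{b+1}/12$ of them share the same prefix $h_{t_2}$. Fix this prefix, and with it $\rho'$, $M$ and $\Lambda^*$. Each set $R_{t_2}$ accounts for at most $(2b+1)!!$ of these sequences. So the sets that occur form a family $\F_0$ with $w(\F_0)\ge w(\F)/12$.

For $E\subseteq\Lambda^*$, let $\F_E$ consist of the members of $\F_0$ whose intersection with $\Lambda^*$ is $E$. If $\F_E$ is nonempty, then $a=|E|$ is odd by~(\ref{eq:pairs}). Each member is then determined by $b'=(2b+1-a)/2$ pairs of $M$, so $|\F_E|\le N^{b'}/b'!=n^{b'}/(2b')!!$. Consequently,
$$w(\F_E)\le\Big(\frac{2b+1}{n}\Big)^{(a+1)/2}\le(2m)^{-2a},\qquad\sum_E\sqrt{w(\F_E)}\le\sum_{a\ge1}\frac{m^a}{(2m)^{a}}=1.$$
As $\sum_Ew(\F_E)=w(\F_0)$, some $E$ satisfies $\sqrt{w(\F_E)}\ge w(\F_0)$. Take $\F'=\F_E$. To see that it is paired, delete from $M$ the pairs that meet $E$, choose $z\in E$, and split $E\setminus\{z\}$ arbitrarily into new pairs.
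\end{proof}

\subsection{Finding an untouched pair}

We identify each member of a paired family with the set $S\subseteq M$ of its $b$ pairs. For a set $V$ of pairs, $\bigcup V$ is the set of numbers in them. Let $I$ be the set of integers between $b^{1/6}$ and $b^{1/3}$, and let $\omega=\sum_{r\in I}1/r=\Theta(\ln n)$.

The next lemma turns a responder into a rule that, given most of $S$, lists one of the missing pairs. It uses the parity principle of~\cite{GS}: if Bob stays inside a set of odd size, then Alice is the first to leave it. The additional point is to arrange this while Bob's moves remain uniformly random.

\begin{lemma}
\label{lem:find}
Let $\F$ be a nonempty paired family with matching $M$, and let $\rho$ be a responder whose error probability is at most $\delta'$ on every member of $\F$. Then one can assign to each $T\subseteq M$ a list $\Lambda(T)\subseteq M$ of at most $14b$ pairs, with the following property. Let $\gamma_r$ be the probability that $U\cap\Lambda(S\setminus U)=\emptyset$, where $S$ is uniform in $\F$ and $U$ is a uniform $r$-element subset of $S$. Then
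$$\frac1\omega\sum_{r\in I}\frac{\gamma_r}{r}=O(e^{-\lambda/3}).$$
\end{lemma}

\begin{proof}
Choose $S\in\F$ uniformly, and order its pairs uniformly at random. Let $V_r$ be the set of the last $r$ pairs. We generate the game on $\{z\}\cup\bigcup S$ by a process that keeps a set $V$, initially $S$, and removes its pairs in the chosen order.

Call a declared number inside $\bigcup V$ a {\em ghost}, and an undeclared number of the game outside $\bigcup V$ a {\em stray}. The number of strays minus the number of ghosts equals the number of undeclared numbers minus $2|V|$. This difference starts at $1$, and it will always be $\pm1$. At the start of each step, link the $i$th smallest ghost with the $i$th smallest stray, for every $i$ for which both exist. Exactly one ghost or stray is left unlinked. The step is as follows.
\begin{itemize}
\item If there is an unlinked stray, then with probability $1/(2|V|+1)$ Bob declares it, and $V$ does not change.
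\item In all other cases, remove the next pair from $V$ and choose one of its numbers $x$ by a fair coin. If $x$ is undeclared, Bob declares $x$. If $x$ is a linked ghost, he declares the stray linked with it. If $x$ is the unlinked ghost, nobody moves.
\end{itemize}
The responder replies to each move of Bob. The process stops at an error or when $|V|=1$.

Declaring the unlinked stray changes the difference from $1$ to $-1$. A step without a move changes it from $-1$ to $1$. All other steps preserve it. Moreover, given the past, every undeclared number has the same probability of being declared by Bob in the next step. So the process generates an initial part of the game of Definition~\ref{def:responder}, and for each $S$ it ends in an error with probability at most $\delta'$. Let $e_i$ be the probability of an error in a step that begins with $|V|=i$. Then $\sum_ie_i\le\delta'$.

\step{The lists.}
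Fix $r\in I$, and let $W=\{z\}\cup\bigcup(S\setminus V_r)$. Consider the following experiment. Run the process as long as $|V|>r$, but stop at the first reply $\zeta$ that is not an undeclared number of $W$. All of Bob's moves up to then lie in $W$. If we reach $|V|=r$ without such a reply, then there are no ghosts. Hence there is exactly one stray, and it is the last undeclared number of $W$. In this case we {\em force} Bob to declare it, and let $\zeta$ be the reply. In either case, $\zeta$ lies in $\bigcup V_r$ or is an error.

Given $S$ and $V_r$, the distribution of $\zeta$ depends only on $T=S\setminus V_r$. Indeed, the order of $T$ is uniform, $r=b-|T|$, and until the experiment stops all ghosts and strays lie in $W$. Let $\Lambda(T)$ be the set of pairs of $M$ that contain $\zeta$ with probability at least $1/(14b)$. There are at most $14b$ of them. For sets $T$ that do not arise in this way, let $\Lambda(T)$ be empty.

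Call $(S,U)$ {\em bad} if $U\cap\Lambda(S\setminus U)=\emptyset$. Given a bad $(S,V_r)$, the probability that $\zeta\in\bigcup V_r$ is at most $\frac1{14}$. The forced move is one that the process itself makes with probability $1/(2r+1)$. So the probability that the forced move occurs and is answered by an error is at most $(2r+1)e_r$.

For $r<r'\le b$, let $\mathcal N_{r'}$ be the event that the process has no error in the steps that begin with $|V|>r'$. We have shown that
\begin{equation}
\label{eq:bad}
\Pr[(S,V_r)\text{ is bad, and }\mathcal N_{r'}]\le\frac{\gamma_r}{14}+(2r+1)e_r+\sum_{r<i\le r'}e_i.
\end{equation}
Write $\bar\gamma=\frac1\omega\sum_{r\in I}\gamma_r/r$. We bound it in two ways.

\step{A bound in terms of $\delta$.}
The event $\mathcal N_b$ is certain. So~(\ref{eq:bad}) gives $\frac{13}{14}\gamma_r\le(2r+1)e_r+\delta'$, and therefore $\bar\gamma=O(\delta)$.

\step{A bound in terms of $n$.}
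Let $Q=\lceil\ln n\rceil$ and $r'=Qr\le b$. Fix $S$, and let $\phi$ be the conditional probability that $(S,V_r)$ is bad, given $V_{r'}$. Partition $V_{r'}$ uniformly at random into $Q$ sets of size $r$. Then $\phi$ is the conditional expectation of the fraction of parts that are bad. Any two parts are distributed as two independent uniform $r$-element subsets of $S$, conditioned on being disjoint. Two such independent subsets intersect with probability at most $r^2/b$. Hence the variance of $\phi$ is at most $1/Q+r^2/b=O(1/Q)$.

Given $S$, the event $\mathcal N_{r'}$ has probability at least $1-\delta'\ge\frac17$. Given also $V_{r'}$, it is independent of $V_r$. Averaging over $S$, we see that the left side of~(\ref{eq:bad}) is at least $\gamma_r/7-O(Q^{-1/2})$. Thus
$$\frac{\gamma_r}{14}\le O(Q^{-1/2})+(2r+1)e_r+\sum_{r<i\le Qr}e_i.$$
For each $i$, the sum of $1/r$ over $i/Q\le r<i$ is $O(\ln Q)$. It follows that
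$$\bar\gamma=O\big(Q^{-1/2}+(\ln Q)/\omega\big)=O\big((\ln n)^{-1/2}\big).$$

The lemma follows from the two bounds, because $\min\{\delta,(\ln n)^{-1/2}\}\le(\delta/\ln n)^{1/3}=e^{-\lambda/3}$.
\end{proof}

\subsection{Counting the positions}

It remains to show that a family with such lists is small. The method is that of Kapralov et al.~\cite{K}: recover $\Omega(\lambda)$ elements at each scale, and remove random elements between consecutive recoveries in order to mask the earlier ones. We need a version for lists and for a given family of sets, so we include a proof. It uses a pointwise probability bound where~\cite{K} uses mutual information.

\begin{lemma}
\label{lem:count}
Under the assumptions of Lemma~\ref{lem:find}, $w(\F)\le\exp(-\Omega(\lambda(\ln n)^2))$.
\end{lemma}

\begin{proof}
Let $\gamma=O(e^{-\lambda/3})$ be the bound in Lemma~\ref{lem:find}, and let $k=\lceil\lambda/10\rceil$. Since $\lambda\ge\ln\ln n$, we have $2\gamma e^{2k}\le\frac14$ for large $n$.

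Call $r\in I$ {\em good} if $\gamma_r\le2\gamma$. The sum of $1/r$ over the good $r$ is at least $\omega/2$. Build a set $J$ greedily: take the smallest remaining good $r$, discard all integers in $[r,(1+1/k)r)$, and repeat. Since $r\ge b^{1/6}\ge k$, the reciprocals of the integers discarded in one step sum to at most $2/k$. So $|J|\ge k\omega/4=\Omega(\lambda\ln n)$.

Choose $S\in\F$ uniformly and remove its pairs one at a time, as follows. Let $U_r$ be the set that remains when $r$ pairs are left. If $r\notin J$, remove a uniformly random pair of $U_r$. If $r\in J$, remove the first pair of $U_r\cap\Lambda(S\setminus U_r)$, in some fixed order of $M$, and call this step a {\em hit}. If that intersection is empty, remove the first pair of $U_r$ instead, and call the step a {\em miss}.

Fix $r\in J$ and an $r$-element set $U\subseteq S$. The event $U_r=U$ requires all earlier random removals to avoid $U$. The $i$th member of $J$ above $r$ is at least $(1+1/k)^ir$. Therefore
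$$\Pr[U_r=U\mid S]\le\prod_{\substack{r<j\le b\\ j\notin J}}\Big(1-\frac rj\Big)\le\binom br^{-1}\prod_{i\ge1}\frac1{1-(1+1/k)^{-i}}.$$
The logarithm of the last product is
$$\sum_{i\ge1}\sum_{a\ge1}\frac{(1+1/k)^{-ia}}{a}=\sum_{a\ge1}\frac1{a\,((1+1/k)^a-1)}\le\sum_{a\ge1}\frac k{a^2}\le2k.$$
So step $r$ is a miss with probability at most $e^{2k}\gamma_r\le\frac14$. By Markov's inequality, with probability at least $\frac12$ there are at least $|J|/2$ hits.

At a hit, the removed pair belongs to a list of size at most $14b$ that is determined by the pairs removed before it. Since $|M|\le N$, at most $2^{|J|}N^b(14b/N)^{|J|/2}$ sequences of removed pairs have $|J|/2$ or more hits. Each sequence determines $S$, so it has probability at most $b^{|J|}/(|\F|\,b!)$. Using also $(2b+1)!!\le n\,2^b\,b!$, we obtain
$$w(\F)\le\frac{|\F|\,b!}{N^b}\le2\Big(\frac{56\,b^3}{N}\Big)^{|J|/2}\le n^{-|J|/4},$$
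as required.
\end{proof}

We can now prove part~2 of Theorem~\ref{thm:main}.

\medskip

\begin{proof}
Suppose that Alice uses $s$ bits and loses with probability at most $\delta$. Note that $s(N,\delta)=\Theta(\lambda(\ln n)^2)$ and $\lambda(\ln n)^2\le b$. So we may assume that $s\le b$. Lemma~\ref{lem:family} then gives a family of weight at least $2^{-s}/(6n)\ge e^{-b}$. Applying Lemma~\ref{lem:structure} and then Lemma~\ref{lem:count}, we get
$$\Big(\frac{2^{-s}}{72n}\Big)^2\le\exp\big(-\Omega(\lambda(\ln n)^2)\big).$$
Hence $s=\Omega(\lambda(\ln n)^2)$.
\end{proof}

\section{Discussion}
\label{sec:discuss}

The lower bound uses the restriction on Alice's memory at a single moment, when $m$ numbers remain. It continues to hold if she has unlimited memory before and after that moment, provided that only $s$ bits are carried across it.

Since the auxiliary input is arbitrary, the lower bound also applies to the other models considered in~\cite{F}.

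\begin{description}
\item[Random list.] A randomly ordered list of the pairs can be used to answer partner queries. So both parts of Theorem~\ref{thm:main} hold for this oracle. In the stated range of $\delta$, the random order saves at most a constant factor in memory.

\item[Advice or a random string in read-only memory.] Part~2 holds however long the string is and however it is prepared. For losing probability $\frac1N$, the $O((\log N)^3)$ bounds of~\cite{F,MeN} in these models are therefore optimal.

\item[Deterministic Alice against a random Bob.] Feige observed that $O((\log N)^3)$ bits suffice for a deterministic Alice with no oracle to lose with probability at most $\frac1N$ against the uniformly random Bob. Our lower bound is proved against this very opponent, so that bound is optimal as well.
\end{description}

We have not tried to optimize the constant $c$, and Theorem~\ref{thm:main} does not determine the memory needed when $\delta<2^{-N^c}$. Some restriction on $\delta$ is necessary, since $2N$ bits let Alice remember every declared number. It would be interesting to know whether, for smaller $\delta$, the answer follows the complexity of the universal relation~\cite{K} all the way up to $\Theta(N)$.

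\end{document}
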